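\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Contributing-Bit Theorem\\ for Centered Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic arithmetic treats the error of a floating-point computation as a random variable. Suppose this error is Gaussian with mean zero and standard deviation $\sigma$. Sohier et al.\ showed that its $k$-th bit is zero, and so contributes to the accuracy of the result, with probability close to $\frac12+\frac{h}{2\sqrt{2\pi}}$ when $h=2^{-k}/\sigma$ is small. Their proof sums the trapezoidal rule over infinitely many stripes and controls the remainders through four cases.

In this paper, we prove the same theorem by integrating a square wave by parts three times. There is no series and no case distinction, and the error is less than $h^3/20$ for every $h>0$. The original proof also displays a two-sided error bound, whose upper half rests on a sign slip. A short additional computation shows that this bound is nevertheless true, with better constants and for every $h>0$.
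\end{abstract}

\section{Introduction}

Floating-point operations round their results, and in a large program the accumulated effect is hard to bound in advance. Stochastic arithmetic methods, such as CESTAC~\cite{Vig04} and Monte Carlo Arithmetic~\cite{SP97}, measure it instead: they perturb the operations at random and study the spread of the outputs.

Sohier, de Oliveira Castro, F\'evotte, Lathuili\`ere, Petit and Jamond~\cite{Soh18} gave a statistical framework for these methods. It distinguishes \emph{significant} bits from bits that merely \emph{contribute} to the accuracy. For a centered Gaussian error, the probability that a bit is significant follows at once from the normal distribution function \cite[Theorem~1]{Soh18}. The substantial result is the asymptotic formula for the probability that a bit contributes \cite[Theorem~2]{Soh18}.

In this paper, we give a few-line proof of that formula, with an explicit cubic error, using only integration by parts. We then recover the exact numerical bounds displayed in the original proof. No result of~\cite{Soh18} is used in either argument.

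Section~\ref{sec:background} reviews the earlier proof and the classical ideas behind ours. Section~\ref{sec:problem} sets the notation and lists the results. Section~\ref{sec:normal} contains the proofs, and section~\ref{sec:conclusion} concludes.

\section{Background on Contributing Bits}
\label{sec:background}

\subsection{The trapezoidal proof}

The only earlier proof that we know is that of~\cite{Soh18}. It cuts the Gaussian density into stripes of width $2^{-k}$ and writes the probability as an alternating series of their areas. Each area is replaced by a trapezoid, and the trapezoids telescope to the main term. Each remainder involves the second derivative of the density at an unknown point. The remainders are therefore paired, bounded in four cases according to their position relative to $\sqrt3\,\sigma$, and telescoped again.

One detail matters for the comparison of constants. The remainder of the trapezoidal rule on $[a,b]$ is $-(b-a)^3f''(\xi)/12$, but it is entered in~\cite{Soh18} with a plus sign. This does not affect the asymptotic formula. It does exchange the two constants in the final error bound, so that the displayed upper bound needs another argument.

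\subsection{Summation against periodic functions}

Integrating repeatedly by parts against periodic piecewise polynomials is the classical way to derive Boole's summation formula, the alternating analogue of the Euler--Maclaurin formula; see \cite{BCM09} and \cite[\S24.17]{DLMF}. Our main proof applies this idea directly. Up to scaling and an additive constant, its auxiliary functions are the periodic Euler functions.

For the upper constant we use the Fourier series of a triangle wave. Fourier expansions are a standard tool for rounded random variables; see Janson~\cite{Jan06}. The function $D$ that appears there is a rescaled Dawson integral \cite[Chapter~7]{DLMF}. Its differential equation and power series are well known, and we rederive them.

\section{Probabilistic accuracy of a bit}
\label{sec:problem}

\subsection{Definitions}

Throughout, we work under the Centered Normality Hypothesis of~\cite{Soh18}: the error $Z$ is Gaussian with mean $0$ and standard deviation $\sigma>0$.

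\begin{mydef}[\cite{Soh18}]
The $k$-th bit contributes with probability $p$ if $p_k\geqslant p$, where
\[
p_k=\mathbb P\left(\lfloor 2^k|Z|\rfloor\text{ is even}\right).
\]
\end{mydef}

The number $p_k$ depends only on $h=2^{-k}/\sigma$. We define the normalized remainder $\theta=\theta(h)$ by
\begin{equation}\label{eq:theta}
p_k=\frac12+\frac{h}{2\sqrt{2\pi}}+\theta\,\frac{h^3}{12\sqrt{2\pi}}.
\end{equation}

Theorem~2 of~\cite{Soh18} states that $p_k\sim\frac12+\frac{h}{2\sqrt{2\pi}}$ as $h\to0$. Its proof ends with the more precise inequality
\begin{equation}\label{eq:printed}
-(1+4e^{-3/2})\leqslant\theta\leqslant4e^{-3/2}\qquad(0<h<\sqrt3).
\end{equation}
Once the sign of the trapezoidal remainder is corrected, the bound that this argument yields is instead
\begin{equation}\label{eq:corrected}
-4e^{-3/2}\leqslant\theta\leqslant1+4e^{-3/2}\qquad(0<h<\sqrt3).
\end{equation}

\subsection{Summary of the results}

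\textbf{The contributing-bit theorem} is proved in section~\ref{sec:main}, in the form
\[
-2e^{-3/2}\leqslant\theta\leqslant1+2e^{-3/2}\qquad\text{for all }h>0.
\]
This contains the asymptotic formula, improves both sides of~\eqref{eq:corrected}, and improves the lower side of~\eqref{eq:printed}.

\medskip

\textbf{The upper side of~\eqref{eq:printed}} is proved in section~\ref{sec:upper}, in the form
\[
\theta\leqslant\tfrac89<4e^{-3/2}\qquad\text{for all }h>0.
\]
A reader who wants only the theorem and a cubic error bound can stop after section~\ref{sec:main}.

\section{Contributing bits under the Centered Normality Hypothesis}
\label{sec:normal}

We write $g(x)=e^{-x^2/2}$. Integrals without limits are over $[0,\infty)$.

\subsection{The contribution probability}
\label{sec:main}

The idea is to keep the stripes together as one square wave. Each integration of this wave gains a factor of order $h$.

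\begin{theorem}\label{th:main}
For a centered Gaussian error and every $h=2^{-k}/\sigma>0$,
\[
-2e^{-3/2}\leqslant\theta\leqslant1+2e^{-3/2}.
\]
In particular,
\[
\left|p_k-\frac12-\frac{2^{-k}}{2\sigma\sqrt{2\pi}}\right|<\frac1{20}\left(\frac{2^{-k}}{\sigma}\right)^3 .
\]
\end{theorem}

\begin{proof}
Let $s(x)=(-1)^{\lfloor x/h\rfloor}$, so that $2p_k-1=\mathbb E\,s(|Z|/\sigma)$. Put
\[
A(x)=-\frac h2+\int_0^x s,\qquad B(x)=\int_0^xA,\qquad C(x)=\int_0^xB.
\]
On $[0,h]$ we have $A=x-h/2$ and $B=-x(h-x)/2$. Since $A(h)=-A(0)$ and $B(h)=B(0)=0$, both $A$ and $B$ change sign under $x\mapsto x+h$, as $s$ does. Thus $C$ falls from $0$ to $-h^3/12$ on $[0,h]$, climbs back to $0$ on $[h,2h]$, and repeats.

The density of $|Z|/\sigma$ is $2g/\sqrt{2\pi}$. Integrate by parts three times. As $A,B,C$ are bounded and $B(0)=C(0)=0$, the only boundary term is $-A(0)g(0)=h/2$:
\begin{equation}\label{eq:parts}
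\sqrt{2\pi}\left(p_k-\tfrac12\right)=\int sg
=\frac h2-\int Ag'
=\frac h2+\int Bg''
=\frac h2-\int Cg'''.
\end{equation}
Hence $\theta=\int rg'''$, where $r=-12C/h^3$ takes values in $[0,1]$. Now $g'''=x(3-x^2)g$ is positive on $(0,\sqrt3)$ and negative beyond, so
\[
\int_{\sqrt3}^\infty g'''\leqslant\theta\leqslant\int_0^{\sqrt3}g'''.
\]
Since $g''=(x^2-1)g$, these two integrals equal $-2e^{-3/2}$ and $1+2e^{-3/2}$. The last claim follows from $(1+2e^{-3/2})/(12\sqrt{2\pi})<0.049$.
\end{proof}

\subsection{The upper constant}
\label{sec:upper}

The proof above used only the range of $r$. To reach the upper constant in~\eqref{eq:printed}, we also use the fact that the wave oscillates.

\begin{theorem}\label{th:upper}
For a centered Gaussian error and every $h>0$, we have $\theta\leqslant8/9$. Together with Theorem~\ref{th:main}, this proves~\eqref{eq:printed} for every $h>0$.
\end{theorem}

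\begin{proof}
By~\eqref{eq:parts}, $\theta h^3/12=\int A(x)\,xg(x)\,\mathrm dx$. The triangle wave $A$ has the uniformly convergent Fourier series
\[
A(x)=-\frac{4h}{\pi^2}\sum_{m=1,3,5,\dots}\frac{\cos(m\pi x/h)}{m^2}.
\]
Integrating term by term gives
\begin{equation}\label{eq:average}
\theta=\frac{48}{\pi^4}\sum_{m=1,3,5,\dots}\frac{W(m\pi/h)}{m^4},
\qquad
W(\omega)=-\omega^2\int xg(x)\cos\omega x\,\mathrm dx .
\end{equation}
Since $1+3^{-4}+5^{-4}+\cdots=\pi^4/96$, it suffices to show that $W\leqslant16/9$.

Let $D(\omega)=\int g(x)\sin\omega x\,\mathrm dx$ and $\lambda=\omega^2/2$. Differentiating and integrating by parts, we get $D'=1-\omega D$, with $D(0)=0$. Therefore
\[
e^\lambda D=\int_0^\omega e^{u^2/2}\,\mathrm du=\omega\sum_{j\geqslant0}\frac1{2j+1}\frac{\lambda^j}{j!}.
\]
As $W=-\omega^2D'=2\lambda(\omega D-1)$, two shifts of the index give
\begin{equation}\label{eq:series}
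e^\lambda W=2\lambda\sum_{j\geqslant0}\frac1{2j-1}\frac{\lambda^j}{j!}
=\sum_{j\geqslant0}\frac{2j}{2j-3}\frac{\lambda^j}{j!}.
\end{equation}
Put $\lambda=4t$, so that $t\geqslant0$. In the following series all terms with $j\geqslant4$ are nonnegative, and we lower the coefficients one by one:
\begin{align*}
\tfrac98e^\lambda\left(\tfrac{16}9-W\right)
&=\sum_{j\geqslant0}\frac{7j-24}{4(2j-3)}\frac{(4t)^j}{j!}\\
&=2+17t-20t^2-\tfrac83t^3+\tfrac{32}{15}t^4+\tfrac{352}{105}t^5+\tfrac{128}{45}t^6+\cdots\\
&\geqslant17t-20t^2-4t^3+2t^4+3t^5+2t^6\\
&=t(t-1)^2(2t^3+7t^2+14t+17)\;\geqslant\;0.
\end{align*}
Thus $\theta\leqslant8/9$. Finally, $8/9<4e^{-3/2}$ because $e^3<81/4$.
\end{proof}

\begin{remark}
The same formulas give the sign of the remainder for small $h$. The middle expression in~\eqref{eq:series} is $2\lambda(-1+\lambda+\lambda^2/6+\cdots)$, and only its first term is negative. So $W(\omega)>0$ for $\omega\geqslant\sqrt2$, and by~\eqref{eq:average},
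\begin{equation}\label{eq:sign}
\theta>0\qquad\text{for }0<h\leqslant\pi/\sqrt2.
\end{equation}
\end{remark}

\paragraph{Application}
In~\cite{Soh18}, the asymptotic formula is inverted to decide how many bits to keep. Inequality~\eqref{eq:sign} shows that, for target probabilities up to $0.97$, this rule needs no allowance for the approximation error.

\begin{corollary}
For a centered Gaussian error and $\frac12<p\leqslant0.97$, let
\[
c=-\log_2\sigma-\log_2\left(p-\tfrac12\right)-\log_2\left(2\sqrt{2\pi}\right).
\]
Then every bit of rank $k\leqslant c$ contributes with probability $p$.
\end{corollary}

\begin{proof}
The condition $k\leqslant c$ means that $\frac12+\frac h{2\sqrt{2\pi}}\geqslant p$. If $h\leqslant\pi/\sqrt2$, then $p_k>p$ by~\eqref{eq:theta} and~\eqref{eq:sign}. Otherwise $h>2.2$, and
\[
p_k\geqslant\mathbb P(|Z|<h\sigma)>\mathbb P(|Z|<2.2\,\sigma)>0.97. \qedhere
\]
\end{proof}

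Since $c$ decreases with $\sigma$, replacing $\sigma$ by an upper confidence bound of level $1-\alpha$ gives the same conclusion with confidence $1-\alpha$.

\section{Conclusion and Future Works}
\label{sec:conclusion}

For a centered Gaussian error, the contributing-bit theorem reduces to the single line~\eqref{eq:parts} and the sign of $g'''$. The main term is a boundary term, and the remainder is one integral against a weight between $0$ and $1$. Theorem~\ref{th:upper} supplies the upper bound displayed in~\cite{Soh18}, so that $-2e^{-3/2}\leqslant\theta\leqslant8/9$ for every bit. We do not claim that these constants are optimal.

The integrations by parts need only smoothness and decay of the density of $|Z|$. They could therefore serve for biased or non-Gaussian errors, provided that the density and its derivatives can be estimated from the samples. We leave this statistical question open.

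\end{document}
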